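# Subspace Newton for non-convex optimization: the optimal rate for every Hessian spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coordinate subspace Newton methods minimize a non-convex function of $n$ variables from queries that reveal $\tau$ partial derivatives and one $\tau\times\tau$ block of the Hessian. We determine, up to logarithmic and $n^{o(1)}$ factors, how many such queries it takes to reach an $\epsilon$-stationary point, for an arbitrary profile of upper bounds on the Hessian eigenvalues. The upper bound comes from a multilevel importance sampling scheme. It reaches second-order stationary points with a fixed block size and assumes nothing about the eigenvectors. The lower bound holds for all randomized algorithms and all adaptive rules for choosing coordinates. In particular, the $n^{3/4}\tau^{1/4}$ largest eigenvalues affect the complexity only logarithmically, and these exponents are sharp.

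## 1 INTRODUCTION

We consider $\min_{x\in\mathbb R^n}f(x)$, where $f$ may be non-convex, has an $L_2$-Lipschitz Hessian, and satisfies $f(0)-\inf f\le\Delta$. For large $n$ it is natural to use curvature on a few coordinates at a time. The stochastic subspace cubic Newton method (SSCN) of Hanzely et al. (2020) draws $\tau$ coordinates and minimizes a cubic model over them.

Zhao, Lucchi and Doikov (2025) analyzed SSCN without convexity. With uniform sampling and an $L_1$-Lipschitz gradient, their iteration bound is

$$O\Big(\Big(\frac n\tau\Big)^{3/2}\frac{\sqrt{L_2}\,\Delta}{\epsilon^{3/2}}+\sqrt{n\Big(1-\frac{\tau^2}{n^2}\Big)}\Big(\frac n\tau\Big)^2\frac{L_1\Delta}{\epsilon^2}\Big).$$

Their second-order guarantee at the cubic Newton rate needs growing blocks. In their experiments small blocks do far better than coordinate descent on ill-conditioned problems, which this bound does not explain. They leave importance sampling and the role of ill-conditioning as open directions.

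We ask which kinds of ill-conditioning small Hessian blocks can overcome, and at what price. Suppose that the $i$-th largest eigenvalue of $\nabla^2f(x)$ is at most $\sigma_i$ for all $x$. Put

$$\kappa_i=\max\Big\{1,\frac{\sigma_i}{\sqrt{L_2\epsilon}}\Big\},\qquad N=\frac{\sqrt{L_2}\,\Delta}{\epsilon^{3/2}},\qquad B=\max_{\tau\le d\le n}\ \frac d\tau\,\min\Big\{\sqrt{\kappa_d},\Big(\frac d\tau\Big)^{1/3}\Big\}.\tag{1}$$

Here $N$ is the iteration count of the full cubic Newton method, and $n/\tau\le B\le(n/\tau)^{4/3}$. Our contributions are as follows.

- **Convergence guarantees.** About $NB$ queries of fixed size $\tau$ suffice to find a second-order stationary point.
- **Optimality.** About $NB$ queries are necessary, even for first-order stationarity. This holds for each profile with $\sigma_n\ge\sqrt{L_2\epsilon}$.
- **A sharp threshold.** A full gradient costs $n/\tau$ queries. We have $B=n/\tau$ exactly when $\kappa_d\le(n/d)^2$ for all $d>n^{3/4}\tau^{1/4}$. So the cubic Newton rate is available at about one gradient per step, even with far more outlying eigenvalues than fit in a block.

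**Table 1.** Block queries divided by $N$, omitting start-up costs and logarithmic or $n^{o(1)}$ factors. Here $\kappa=L_1/\sqrt{L_2\epsilon}\ge1$. Full gradients and Hessians are assembled from blocks.

| Method | Queries $/N$ |
|---|---|
| Coordinate descent | $(n/\tau)\kappa$ |
| SSCN (Zhao et al., 2025), $\tau\le n/2$ | $\sqrt n\,(n/\tau)^2\kappa$ |
| Restarted acceleration (Li and Lin, 2022) | $(n/\tau)\sqrt\kappa$ |
| Reused full Hessians (Adil et al., 2025) | $(n/\tau)^{4/3}$ |
| **This work, upper and lower bound** | $B$ |

## 2 RELATED WORK

**Cubic regularization and reused Hessians.** Nesterov and Polyak (2006) proved the $O(N)$ rate. Doikov et al. (2023) reuse a Hessian over many steps, and Adil et al. (2025) combine this with acceleration to need $\tilde O(n+n^{1/3}N)$ gradients. We reuse only a small sampled block, although the important coordinates may change in the meantime.

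**Subspace methods and the spectrum.** For convex problems, volume sampling removes the top eigenvalues from the rate (Rodomanov and Kropotov, 2020; Mutný et al., 2020). Without convexity, Cartis et al. (2025) obtain the $\epsilon^{-3/2}$ rate for low-rank functions through subspace embeddings such as Gaussian sketches. Doikov et al. (2024) remove top eigenvalues using their eigenvectors. In these works the number of eigenvalues removed is at most the subspace dimension.

**Sketched preconditioning.** Our solver uses ridge leverage scores (Alaoui and Mahoney, 2015), their estimation by random probes (Spielman and Srivastava, 2011), decreasing shifts (Kapralov et al., 2014) and recursive Chebyshev iteration (Spielman and Teng, 2014). The closest solvers, for one fixed linear system, are those of Dereziński, Musco and Yang (2025) and Dereziński and Sidford (2025).

**Lower bounds.** Carmon et al. (2020) proved $\Omega(N)$. For full gradients, Zhou (2026) and Zhang et al. (2026) proved $\Omega(N\sqrt\kappa)$ in high dimension, and Wu et al. (2026) proved $\Omega(Nn^{1/3})$. These bounds do not account for the number of coordinates read. Like Wu et al., we use a hierarchy of auxiliary variables, polynomial target vectors and the replaying of one stage. We also borrow Wishart instances (Braverman et al., 2020), cell sampling (Larsen, 2012) and a selection rule from online PCA (Karnin and Liberty, 2015).

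## 3 ALGORITHM

### 3.1 Notation and setting

Norms are Euclidean or spectral unless marked $F$ for Frobenius. The letters $c,C$ denote positive absolute constants.

**Assumption 3.1.** The Hessian of $f$ is $L_2$-Lipschitz, $f(0)-\inf f\le\Delta$, and $\lambda_i(\nabla^2f(x))\le\sigma_i$ for all $x$ and $i$, where $\sigma_1\ge\dots\ge\sigma_n\ge0$.

Negative eigenvalues are unrestricted, and the eigenvectors may vary with $x$.

Fix $2\le\tau\le n$. A *query* is a pair $(x,S)$ with $S\subset[n]$ and $|S|\le\tau$. It returns $f(x)$, $\nabla f(x)|_S$ and the principal block $\nabla^2f(x)|_S$. Algorithms know the parameters and choose queries as measurable functions of earlier answers and private randomness.

Rescaling $f$ and $x$, we take $L_2=\epsilon=1$ in the algorithm and the proofs. Then $\Delta=N$ and $\lambda_i(\nabla^2f)\le\kappa_i$. We assume $N\ge1$ and write $\mathcal L=\log(2nN\kappa_1)$.

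### 3.2 Multilevel subspace Newton

For $A\succ0$, sampling coordinates by their ridge leverage scores gives a sparse diagonal matrix $W$ with $A^{1/2}WA^{1/2}+\lambda I\approx A+\lambda I$. The left side is similar to $WA+\lambda I$. When $A$ is a shifted Hessian, multiplying by $WA$ needs only the sampled partial derivatives.

Put $m=\sqrt B$. We precondition recursively through levels $1\le\lambda\le m$. Level $\lambda$ has about $\tau B/\sqrt\lambda$ coordinates and is visited about $\sqrt\lambda$ times, so it costs about $B$ queries. The last level has about $\tau B^{3/4}$ coordinates. We read its Hessian block at an *anchor* point, for about $B^{3/2}$ queries, and reuse it for $m$ steps.

To handle indefiniteness we use the *shifts* $s=(3/2)^j$, $j\ge0$. Let $s_*$ be the smallest shift that is at least $\sqrt m$. Let $s_{\max}$ be the smallest that is at least $\max\{s_*,2\kappa_1+4N^{1/3}\}$.

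A *sweep* at $x$, with $H=\nabla^2f(x)$, goes through the shifts downwards from $s_{\max}$. At each shift it builds a solver for $H+sI$ and runs $C\mathcal L$ steps of inverse iteration from a Gaussian vector. If the normalized result satisfies $v^\top Hv\le-s/4$, the sweep stops and returns $v$, signed so that $\langle\nabla f(x),v\rangle\le0$.

> **Algorithm 1: Multilevel subspace Newton.** Start at $x=0$.
>
> 1. Set the anchor $\bar x=x$ and sweep down to $s_*$. If a direction $v$ is returned at shift $s$, set $x\leftarrow x+sv/2$ and repeat this step. Otherwise store the blocks described in Appendix A.3.
> 2. Repeat $\lceil m\rceil$ times:
>    - Sweep down to $1$ using the stored blocks. If $v$ is returned, set $x\leftarrow x+v/4$.
>    - Otherwise compute $h\approx-(H+I)^{-1}\nabla f(x)$. If $\|h\|\le1/4$, output $x+h$. If not, set $x\leftarrow x+h/(4\|h\|)$.
> 3. Go to step 1.

## 4 CONVERGENCE ANALYSIS

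Both theorems are proved in the appendix.

### 4.1 General convergence rate

**Theorem 4.1.** Under Assumption 3.1, with probability at least $9/10$, Algorithm 1 outputs a point with $\|\nabla f(x)\|\le\epsilon$ and $\nabla^2f(x)\succeq-\sqrt{L_2\epsilon}\,I$ after at most

$$(N+\sqrt B)\,B\cdot e^{C\sqrt{\log 2B}}\,\mathcal L^C$$

queries.

### 4.2 A matching lower bound

**Theorem 4.2.** Let $n\ge C$, $\sigma_n\ge\sqrt{L_2\epsilon}$ and $\log^Cn\le N\le\exp(n^{1/C})$. Suppose that an algorithm finds a point with $\|\nabla f(x)\|\le\epsilon$, with probability at least $2/3$, for every $f$ satisfying Assumption 3.1. Then in the worst case it makes at least $NB/\log^C(nN)$ queries.

The two bounds match, up to the stated factors, once $N\ge\sqrt B$.

The main difficulty is that a query returns about $\tau^2$ exact real numbers, while only about $\tau$ of them should count. We encode a hard matrix so that most Hessian entries can be simulated exactly from a single noisy copy of it. A volume argument shows that such a copy does not help to solve linear systems.

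### 4.3 The gain from second-order information

The following statements assume the parameter range of Theorem 4.2 and $N\ge\sqrt B$. They omit the same factors as Table 1.

**Corollary 4.3.** If $\kappa_{r+1}=1$ and $\kappa_r\ge(r/\tau)^{2/3}$, the query complexity is $N\max\{n/\tau,(r/\tau)^{4/3}\}$. Hence $r$ large outliers are free exactly up to $r=n^{3/4}\tau^{1/4}$.

**Corollary 4.4.** A method that sees only $f(x)$ and $\nabla f(x)|_S$ needs $(N/\tau)\max_d d\min\{\sqrt{\kappa_d},d^{1/3}\}$ queries. When $\kappa_n\ge n^{2/3}$, Hessian blocks therefore save a factor $\tau^{1/3}$ over every first-order coordinate method.

The first corollary follows by evaluating (1). For the second, simulate each first-order query by $\lceil\tau/2\rceil$ queries of size two and apply Theorem 4.2.

## 5 LIMITATIONS

We count queries, and do not charge for arithmetic or for moving the query point. Algorithm 1 stores about $n+\tau^2B^{3/2}$ numbers and is more elaborate than SSCN. We have not tested it numerically. We do not know whether the factor $e^{C\sqrt{\log 2B}}$ can be removed.

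**Arbitrary subspaces.** Our lower bound uses the sparsity of coordinate queries. It does not cover adaptively chosen dense subspaces.

## 6 CONCLUSION

Formula (1) gives the cost of a cubic Newton step when derivatives are read in small coordinate blocks. Importance sampling attains this cost without assumptions on the eigenvectors, and no adaptive choice of coordinates does substantially better in the worst case.

# APPENDIX

## A PROOF OF THE UPPER BOUND

Write $X\approx_\chi Y$ for $Y/\chi\preceq X\preceq\chi Y$. Each random event below uses fresh randomness and fails with probability at most $e^{-C\mathcal L}$, with $C$ as large as we wish. One union bound covers them all.

Two queries give $(\nabla f(x+tv)-\nabla f(x))|_S/t$, which differs from $(Hv)|_S$ by at most $t\|v\|^2/2$. Such products enter only finite linear recurrences with known coefficients, and estimates or tests that tolerate small errors. Their errors are negligible for small enough $t$, so we treat them as exact.

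### A.1 Auxiliary facts

By (1), each $i$ has $i\le\tau B/\sqrt m$ or $\kappa_i\le(\tau B/i)^2$. Summing gives

$$\sum_i\min\{1,\kappa_i/\lambda\}\le3\tau B/\sqrt\lambda\qquad(1\le\lambda\le m).\tag{2}$$

**Chebyshev iteration.** Let $M\succ0$ and $aM^{-1}\preceq Z\preceq bM^{-1}$ with $a>0$. There is a polynomial $p$ of degree $O(\sqrt{b/a}\log(2/\delta))$, depending only on $a,b,\delta$, with $p(ZM)Z\approx_{1+\delta}M^{-1}$.

**Woodbury step.** For square $F$, put $M=F^\top F+\lambda I$ and $K=FF^\top+\lambda I$. If $Y\approx_{1+\delta}K^{-1}$ and $\delta\le\lambda/(2\|M\|)$, then $(I-F^\top YF)/\lambda\approx_2M^{-1}$. Indeed, equality holds for $Y=K^{-1}$, and the error has norm at most $\delta/\lambda$.

**Sampling.** Let $0\preceq\Gamma\preceq I$. Keep coordinate $i$ independently with probability $p_i\ge\min\{1,C\mathcal L\Gamma_{ii}\}$. Let $W_{ii}=1/p_i$ if it is kept and $0$ otherwise. Then

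$$\|\Gamma^{1/2}(W-I)\Gamma^{1/2}\|\le\tfrac12,\qquad\text{hence}\qquad W^{1/2}\Gamma W^{1/2}\preceq\tfrac32I.\tag{3}$$

This follows from the matrix Bernstein inequality (Tropp, 2012), since the summands and their total variance have norm at most $1/(C\mathcal L)$. With constant-factor estimates of the *scores* $\Gamma_{ii}+1/n$, the sample has size $O(\mathcal L(1+\operatorname{tr}\Gamma))$. For $\Gamma=A(A+\lambda I)^{-1}$, (3) gives

$$A^{1/2}WA^{1/2}+\lambda I\approx_2A+\lambda I.\tag{4}$$

### A.2 Computing the scores

Suppose that $A=H+sI\succeq sI/4$ and that solvers for all larger shifts $s'$ are available. The numbers $\mu=s'-s$ start at $s/2$ and have consecutive ratios in $[3/2,5/2]$. So for $a\ge s/4$ and $\lambda\ge s/2$,

$$\frac a{a+\lambda}\asymp\sum_{\mu\le\lambda}\frac\mu\lambda\Big(\frac a{a+\mu}\Big)^2,$$

because the terms decay geometrically away from $\mu\asymp\min\{a,\lambda\}$.

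For a standard Gaussian $\omega$, coordinate $i$ of $\omega-\mu(A+\mu I)^{-1}\omega$ has variance $(A^2(A+\mu I)^{-2})_{ii}$. Using $O(\mathcal L)$ probes for each $\mu$, we estimate all these variances within a factor two. Thus $O(\mathcal L^2)$ solves give the scores of $A(A+\lambda I)^{-1}$ for all $s/2\le\lambda\le ms$.

### A.3 The last level

Fix $A=H+sI\succeq sI/4$ and $\lambda=ms$. The *$A$-cost* of a matrix $X$ is the number of queries needed to apply $A^{-1/2}XA^{1/2}$. Costs add under sums and products. The left side of (4) has $A$-cost $O(1+|\operatorname{supp}W|/\tau)$. By the Woodbury identity, so does its inverse once the block $A|_{\operatorname{supp}W}$ is known.

During step 1 of Algorithm 1 we read this block directly. By (2) it has $O(\mathcal L\tau B^{3/4})$ rows, so reading it takes $O(\mathcal L^2B^{3/2})$ queries.

At the end of step 1, for every shift $s\le s_{\max}$, put
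$$\bar A=\nabla^2f(\bar x)+\max\{s,s_*\}I\succ0.$$
We store the scores of $\bar\Gamma=\bar A(\bar A+\lambda I)^{-1}$, a sample $\bar W$ drawn from them, and the block $\bar A|_{\operatorname{supp}\bar W}$. Since $s_*\le1.5\sqrt m$ and $n\le\tau B$, (2) gives $\operatorname{tr}\bar\Gamma=O(\tau B^{3/4})$.

**Lemma A.1.** In step 2 we can draw $W$ satisfying (4) and build $Z\approx_2(A^{1/2}WA^{1/2}+\lambda I)^{-1}$ of $A$-cost $\mathcal L^{O(1)}B^{3/4}$.

*Proof.* Put $E=A-\bar A$. Since $\|x-\bar x\|\le m/4$, we have $\|E\|\le2\lambda$. Let $\Gamma=A(A+\lambda I)^{-1}$ and $\Gamma'=E^2/(4\lambda^2)$. From $-\bar A\preceq E\preceq A$ we get
$$\operatorname{tr}\Gamma'=O(\operatorname{tr}\Gamma+\operatorname{tr}\bar\Gamma)=O(\tau B^{3/4}).$$
Estimate the diagonal of $\Gamma'$ from $O(\mathcal L)$ products $E\omega$. Draw $W$ using the sum of the scores of $\Gamma,\bar\Gamma,\Gamma'$, so that (3) holds for all three.

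Split any $v$ as $v_1+v_2$ with $v_2=\Gamma v$. Then $v_1^\top Av_1+\lambda\|v_2\|^2=\lambda v^\top\Gamma v$, and

$$\begin{aligned}v^\top Ev&=v_1^\top Ev_1+2v_2^\top Ev-v_2^\top Ev_2\\&\le v_1^\top Av_1+3\lambda\|v_2\|^2+\|Ev\|^2/\lambda\;\le\;\lambda v^\top(3\Gamma+4\Gamma')v.\end{aligned}$$

The same holds for $-E$ with $\bar\Gamma$. By (3), $\|W^{1/2}EW^{1/2}\|\le11\lambda$. Therefore

$$K:=W^{1/2}AW^{1/2}+\lambda I\ \approx_{12}\ \bar K:=W^{1/2}\bar AW^{1/2}+\lambda I.$$

We now build $Z$ in four steps.

1. The stored block inverts $\bar A^{1/2}\bar W\bar A^{1/2}+\lambda I$. By (4) and Chebyshev iteration, this yields an accurate inverse of $\bar A^{1/2}W\bar A^{1/2}+\lambda I$.
2. A Woodbury step gives an operator $\approx_2\bar K^{-1}$.
3. Chebyshev iteration turns it into an accurate inverse $Y$ of $K$.
4. A second Woodbury step gives $Z=(I-A^{1/2}W^{1/2}YW^{1/2}A^{1/2})/\lambda$.

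Accuracy $e^{-O(\mathcal L)}$ suffices, so both iterations have degree $O(\mathcal L)$. No square root of $A$ or $\bar A$ is evaluated, because $\bar A^{1/2}X\bar A^{1/2}=\bar A(\bar A^{-1/2}X\bar A^{1/2})$. All queries compute products with $WA$, $W\bar A$ or $\bar W\bar A$. ∎

### A.4 Proof of Theorem 4.1

*One solve.* Let $J=\lceil\sqrt{\log 2m}\rceil$ and $\rho=m^{1/J}$. For $0\le j\le J$, draw $W_j$ at level $s\rho^j$, with $W_0=I$ and $W_J$ from A.3. Put $M_j=A^{1/2}W_jA^{1/2}+s\rho^jI$. Since $\lambda_i(A)\le2s\kappa_i$, (2) bounds its $A$-cost by $O(\mathcal LB\rho^{-j/2})$.

Given $Z_{j+1}\approx_2M_{j+1}^{-1}$, Chebyshev iteration of degree $O(\sqrt\rho)$ gives $Z_j\approx_2M_j^{-1}$. The costs $t_j$ of these operators satisfy

$$t_j\le C\sqrt\rho\,(\mathcal LB\rho^{-j/2}+t_{j+1}),\qquad t_J\le\mathcal L^{O(1)}B\rho^{-J/2}.$$

Hence $t_0\le\mathcal L^{O(1)}Be^{O(\sqrt{\log 2B})}$. As $M_0\approx_5A$, one more iteration applies $A^{-1}$ to relative accuracy $e^{-C\mathcal L^2}$ within the same bound. This accuracy suffices for every use of the solver.

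*One sweep.* Let $f(x)\le f(0)$. A step of length $2|\lambda_{\min}(H)|$ along a most negative eigenvector would decrease $f$ by at least $\frac23|\lambda_{\min}(H)|^3$. Thus $\|H\|\le\kappa_1+2N^{1/3}$. A gradient step likewise shows $\|\nabla f(x)\|^2\le2\kappa_1N$.

For $s\ge s_{\max}$ we have $H+sI\approx_2sI$, so no sampling is needed. Suppose that $H\succeq-\frac34sI$ at the current shift. If $\lambda_{\min}(H)<-s/2$, each inverse iteration damps all eigenvectors with eigenvalue at least $-s/3$ by a factor $3/4$ relative to the lowest one. The sweep then returns a direction. So if it does not stop, $H\succeq-sI/2$, which is the hypothesis for the next shift $2s/3$.

*Progress.* We use
$$f(x+u)\le f(x)+\langle\nabla f(x),u\rangle+\tfrac12u^\top Hu+\tfrac16\|u\|^3.$$
A move in step 1 decreases $f$ by at least $s^3/96\ge m/96$. A move $v/4$ decreases it by at least $1/192$.

For a truncated exact Newton step $u=th$, with $t<1$ and $\|u\|=1/4$, the quadratic model equals
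$$-(t-t^2/2)\,h^\top(H+I)h-\|u\|^2/2\le-1/32.$$
Allowing for the cubic term and the solver error, $f$ decreases by at least $1/40$.

On termination, $\|\nabla f(x+h)\|$ is at most $\|h\|+\|h\|^2/2$ plus the solver error, which is below $1$. Also $\nabla^2f(x+h)\succeq-I$.

There are thus $O(N)$ sweeps and $O(1+N/m)$ anchors. Each anchor adds $\mathcal L^{O(1)}B^{3/2}$ queries. ∎

## B HARD LINEAR SYSTEMS

Notation in Appendices B and C is independent of Appendix A. A *measurement* of a symmetric matrix is the exact value of a linear functional of it.

### B.1 A volume argument

Let $q,r$ be large, with $\log^2q\le r\le q/2$. Let $A=ZZ^\top/q$, where $Z$ is a standard Gaussian $q\times(q+r+1)$ matrix. Its density on $A\succ0$ is proportional to $\det(A)^{r/2}e^{-q\operatorname{tr}A/2}$.

For a standard Gaussian $a\times b$ matrix with $a\ge b$, Rudelson and Vershynin (2009) show
$$\Pr[s_{\min}\le t(\sqrt a-\sqrt{b-1})]\le(Ct)^{a-b+1}+e^{-ca}.$$
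Apply this to $Z$ with $i-1$ rows deleted and use interlacing. With $\zeta=c_0(r/q)^2$ for a small constant $c_0$, and $\Theta=\zeta A^{-1}$, the event

$$\mathcal G=\{\|A\|\le9,\ \lambda_i(\Theta)\le(1+i/r)^{-2}\text{ for all }i\}$$

has probability at least $1-e^{-cr}$.

Let $Y=A+\sigma\xi$, where $\sigma=200/\sqrt q$ and $\xi$ is an independent standard Gaussian for the Frobenius inner product on symmetric matrices. Let $R$ be a spectral function of $A$ with $\Theta^2/3\preceq R\preceq\Theta$ on $\mathcal G$.

**Lemma B.1.** There is a constant $\delta>0$ with the following property. Let $32r/\delta\le J\le q/8$, and let $G$ be an independent standard Gaussian $q\times J$ matrix. If an algorithm sees $Y$ and $G$, makes at most $q^2/8$ adaptive measurements of $A$ and outputs $X$, then

$$\Pr\big[\mathcal G,\ \|X-RG\|_F^2\le\delta rJ\big]\le e^{-cr^2}.$$

*Proof.* Let $P$ project onto the orthogonal complement of the columns of $X$, and put $c_1=c_0/400$.

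*Step 1: the event $\mathcal G\cap\{\operatorname{tr}(P\Theta)\le c_1r\}$ has probability at most $e^{-cr^2}$.* We may assume $\|\xi\|_F\le q$, which fails with probability at most $e^{-cq^2}$.

Reveal also $AX$ and $\operatorname{tr}A$, and condition on everything seen. By Fubini's theorem, applied one measurement at a time, $A$ lies in an affine space of dimension at least $q^2/4$, with density proportional to
$$\mathbf 1_{A\succ0}\,\det(A)^{r/2}e^{-\|A-Y\|_F^2/2\sigma^2}.$$
Let $\mathcal S$ be the part of this space where the event holds, and fix $A_0\in\mathcal S$. Consider the dilation $A'=A+t(A-A_0)$ with $t=\zeta/20$. It multiplies volume by at least $e^{tq^2/8}$.

For $A\in\mathcal S$ we have $(A-A_0)X=0$, so $A-A_0\succeq-9P$. Since $9t\|A^{-1}\|<1/2$, it follows that $A'\succ0$ and
$$\det A'/\det A\ge e^{-18t\operatorname{tr}(PA^{-1})}\ge e^{-c_1r}.$$
Also $\|A-A_0\|_F\le9\sqrt q$ and $\|A-Y\|_F\le200\sqrt q$, so the Gaussian factor shrinks by at most $e^{tq^2/20}$. The image of $\mathcal S$ has probability at most one. Hence
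$$\Pr[\mathcal S]\le\exp(-tq^2/8+tq^2/20+c_1r^2/2)=e^{-c_1r^2}.$$

*Step 2: an accurate $X$ makes $\operatorname{tr}(P\Theta)$ small.* Fix $A\in\mathcal G$. Let $V$ hold the top $\lceil r/\delta\rceil$ eigenvectors of $\Theta$, and put $R_2=R(I-VV^\top)$. Then $\|R_2\|_F^2\le\delta r$.

The event $s_{\min}(V^\top G)\ge\sqrt J/2$ has probability at least $1/2$. By Gaussian concentration, except with probability $2e^{-\delta rJ/2}$, we have $\|R_2G\|_F\le2\sqrt{\delta rJ}$ and
$$V^\top G=G_1+G_2,\qquad s_{\min}(G_1)\ge\sqrt J/2,\qquad\|G_2\|_F\le\sqrt{\delta rJ}.$$
If $X$ is accurate, $PX=0$ gives $\|PRVG_1\|_F\le4\sqrt{\delta rJ}$. Hence $\|PR\|_F\le9\sqrt{\delta r}$. Splitting the eigenvalues of $\Theta$ at $\theta=(c_1/4)^2$,

$$\operatorname{tr}(P\Theta)\le2r\sqrt\theta+9\theta^{-3}\|PR\|_F^2\le c_1r$$

for small enough $\delta$. ∎

### B.2 Simulating Hessian entries

Let $d$ be large, $K=\lceil\log^3d\rceil$, and

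$$K\le k\le\big(d/(\tau K^2)\big)^{1/3},\qquad q=\lfloor cd\rfloor,\qquad r=\lceil q/k\rceil.\tag{5}$$

For small $c$ there is $U\in\mathbb R^{d\times q}$ with orthonormal columns such that

$$\|U^\top v\|\le\|v\|/8\quad\text{whenever $v$ has at most $q$ nonzero entries.}\tag{6}$$

To see this, orthonormalize a Gaussian matrix. With positive probability its least singular value exceeds $\sqrt d/2$ and, by a union bound, all its $q$-row submatrices have norm at most $\sqrt d/16$.

Put $P_\perp=I-UU^\top$. Let $\Xi$ be an independent centered Gaussian symmetric matrix. Its standard deviation is $3\sigma$ in every direction $M=P_\perp MP_\perp$ and $d^{-10}$ in the orthogonal directions, and these two parts are independent. For a large constant $C_0$, define

$$H=\frac2\zeta\big(UAU^\top+C_0P_\perp+\Xi\big).$$

A row of $H$ is *heavy* if more than $q$ of its entries are queried.

**Lemma B.2.** Let $\Omega\subset[d]$ with $|\Omega|\le q$. A simulator given $Y$ and $AU^\top e_i$ for $i\in\Omega$ can answer adaptive entry queries and measurements of $H$, with exactly the correct law given $A$ and $\Omega$. If there are $n_0$ measurements and all heavy rows lie in $\Omega$, it makes $O(n_0\log d)$ further measurements of $A$.

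*Proof.* Each request asks for $\langle U^\top MU,A\rangle+\langle M,\Xi\rangle$ for some symmetric $M$. Equip the span $L$ of the requests with the norm $|M|^2=\operatorname{Var}\langle M,\Xi\rangle$. Put $\Gamma M=\sigma U^\top MU$.

*Simulation.* Let $\mathcal R$ be the space of directions in which $A$, and hence $\xi$, has been measured. Let $\Pi$ project onto its complement among symmetric $q\times q$ matrices. Denote their initial values by $\mathcal R_0$ and $\Pi_0$. After each request, while $\Pi\Gamma$ has norm above one on $L$, measure $A$ along a top left singular vector of this map.

Let $\xi'$ be a private standard Gaussian sequence. We maintain an isometry $\iota$ from $L$ into the coordinate space of $(\xi,\xi')$, whose component in $\mathcal R^\perp$ is $\Pi\Gamma$. This property persists when $\mathcal R$ grows. The map $\iota-\Pi\Gamma$ is a Gram representation of the positive semidefinite form $|M|^2-\|\Pi\Gamma M\|^2$. It therefore extends to a new request using one unused private coordinate.

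The simulator answers

$$\langle U^\top MU,A\rangle+\langle\iota M,(\xi,\xi')\rangle=\langle U^\top MU,Y\rangle+\langle\iota M-\Gamma M,(\xi,\xi')\rangle.$$

It can compute the right side. The isometry depends only on $\Omega$ and the requests. So, given $A$ and $\Omega$, orthonormalized requests receive independent standard Gaussian noise, as they do under $\Xi$.

*Entry queries.* Let $M$ be supported on queried entries, and let $I_0\subset\Omega$ be the set of heavy rows. Let $M_1$ be $M$ with these rows and columns set to zero. Then $\|\Pi_0\Gamma M\|\le\sigma\|M_1\|_F$.

Let $P'$ project onto the complement of $\operatorname{range}U+\operatorname{span}\{e_i:i\in I_0\}$. Each column $v$ of $M_1$ has at most $q$ nonzero entries, all outside $I_0$. For $u\in\operatorname{range}U$ and $e$ supported on $I_0$, (6) gives $\langle v,u+e\rangle\le\|v\|\|u\|/8$ and $\|u+e\|\ge7\|u\|/8$. Thus $\|(I-P')v\|\le\|v\|/7$, and

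$$|M|\ge3\sigma\|P'M_1P'\|_F\ge3\sigma\cdot\tfrac57\|M_1\|_F\ge2\|\Pi_0\Gamma M\|.$$

*Counting.* Let $D=(\Pi_0\Gamma)(\Pi_0\Gamma)^*$ on $\mathcal R_0^\perp$, for the final $L$. By the last display, at most $n_0$ of its eigenvalues exceed $1/4$. Also $\|D\|\le d^{O(1)}$.

Let $v_1,\dots,v_a$ be the directions added to $\mathcal R$. Just before $v_i$ is added, the compression $D_i$ of $D$ to $\mathcal R^\perp$ satisfies $D_i\succeq v_iv_i^*$. So $\langle v_i,(I+D_i)^{-1}v_i\rangle\le1/2$. These numbers are the successive Schur pivots of $(I+D)^{-1}$ compressed to $\operatorname{span}\{v_i\}$. The determinant of that compression therefore satisfies
$$(4/5)^a(1+\|D\|)^{-n_0}\le\det\le2^{-a},$$
which gives $a=O(n_0\log d)$. ∎

### B.3 Each new system is expensive

Call $H$ *regular* if $\mathcal G$ holds, $\|P_\perp\Xi P_\perp\|\le C_0/2$ and $\|\Xi-P_\perp\Xi P_\perp\|\le d^{-8}$. Then $I\preceq H\preceq mI$ for a fixed power of two $m\asymp k^2$.

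Take polynomials $p_1,p_2$ within $d^{-5}$ of $K^2/(\lambda+K^2)$ and $1/\lambda$ on $[1,m]$. Chebyshev approximation gives degrees $O((k/K)\log d)$ and $O(k\log d)$. For a standard Gaussian $g\in\mathbb R^q$, put

$$b(g)=\frac{p_1(H)Ug}{K^2\sqrt r},\qquad x(g)=p_2(H)b(g),\qquad R=K^2\Theta^2(2I+K^2\Theta)^{-1}.$$

Call $g$ *regular* if $\|\Theta g\|\le\sqrt r$ and $\|g\|\le d$. Both $H$ and $g$ are regular with probability at least $1-e^{-cr}$. In that case the resolvent identity gives

$$\|b(g)\|\le1,\qquad\|Hx(g)-b(g)\|\le d^{-3},\qquad\Big\|x(g)-\frac{URg}{2K^2\sqrt r}\Big\|\le d^{-3}.\tag{7}$$

Set $\eta=\sqrt\delta/(3K^2)$ and $Q=\lfloor kd/(\tau K)\rfloor$.

**Proposition B.3.** Consider a procedure with two phases.

1. It reads at most $mQ$ principal blocks of $H$ of size at most $\tau$, and makes $O(mkd\log d)$ measurements.
2. It receives an independent $g$, reads at most $Q$ more blocks, makes $O(kd\log d/K)$ more measurements, and outputs $x$.

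For large $d$, the probability that $H$ and $g$ are regular and $\|x-x(g)\|\le\eta$ is below $d^{-3}$.

*Proof.* Suppose not. A *run* performs the first phase once and then replays the second phase $Km$ times with independent $g$. Call it *accurate* if $\mathcal G$ holds and every output satisfies
$$\|2K^2\sqrt r\,U^\top x-Rg\|^2\le\delta r.$$
By (7) and Jensen's inequality, this has probability at least $d^{-3Km}$.

A run makes $O(mkd\log d)$ measurements and reads $O(k^3d\tau)$ entries. So it has $O(k^3\tau)=o(d)$ heavy rows. Let $\Omega$ be a uniformly random set of $\lfloor q/16\rfloor$ rows. It contains the heavy rows with probability at least $e^{-O(k^3\tau)}$.

Simulate $n_1=\lceil32r/(\delta Km)\rceil$ runs by Lemma B.2, sharing $A$, $Y$ and $\Omega$. Abort a run if it exceeds the measurement bound of that lemma. By (5), $Km=o(r)$. Hence the number of outputs $J=n_1Km$ lies in the range of Lemma B.1, and the number of measurements of $A$ is at most
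$$q^2/16+O(rkd\log^2d/K)\le q^2/8.$$

Given $(A,Y,\Omega)$, the runs are independent and identically distributed. By Jensen's inequality again, all of them finish and are accurate with probability at least

$$\big(d^{-3Km}e^{-O(k^3\tau)}\big)^{n_1}=e^{-O(r\log d+rk\tau)}=e^{-o(r^2)}.$$

This contradicts Lemma B.1. ∎

## C PROOF OF THE LOWER BOUND

### C.1 The hard function

Take a complete binary tree of height $h$. Number its leaves from left to right and group them into *epochs* of $m$ consecutive leaves, or a single epoch if $2^h<m$. Each epoch has an independent matrix $H$. Each leaf $j$ has an independent $g_j$, which defines $b_j=b(g_j)$ and $x_j=x(g_j)$.

Fix a smooth, radially nonincreasing bump $\beta_\rho(y)=\beta_1(y/\rho)$, equal to $1$ for $\|y\|\le\rho/2$ and to $0$ for $\|y\|\ge\rho$. Fix a smooth $\psi$ with bounded derivatives, $0\le\psi'\le1$, $|\psi|\le3$, and $\psi(t)=t$ on $[-2,2]$.

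The variables are $x\in\mathbb R^d$ and $y_\ell,y_\ell'\in\mathbb R^\nu$ for $1\le\ell\le h$, where $\nu=\lceil C(h+\log d)\rceil$. For a leaf $j$ with matrix $H$, put

$$\Phi_j=\tfrac m2\|x\|^2-\tfrac12\beta_{8m}(x)\,x^\top(mI-H)x,\qquad G_j=\Phi_j-\psi(\langle b_j,x\rangle),\qquad\chi_j=\beta_\eta(x-x_j).$$

Now let $v$ be a node of height $\ell$ with left and right children $v_0,v_1$. Give it two independent uniform unit vectors $u,u'\in\mathbb R^\nu$, called its *keys*. With $w=2^\ell$, $z=y_\ell/w$ and $z'=y'_\ell/w$, define

$$a=\beta_{1/8}(z-u),\qquad\bar a=\beta_{1/2}(z-u),\qquad\chi_v=\beta_{1/2}(z'-u'),$$
$$\pi=3+\psi(\langle u,z\rangle),\qquad\pi'=3+\psi(\langle u',z'\rangle),$$
$$G_v=(1-a)G_{v_0}+a(G_{v_1}-20\ell w)-w\big(\bar a+(1-\bar a)\chi_{v_0}\big)\pi-wa\chi_{v_1}\pi'.$$

Put $F_v=G_v+\sum_{i\le\ell}(\|y_i\|^2+\|y_i'\|^2)/2^{i+1}$ and $f=F_{\rm root}$.

Informally, finishing the left subtree pushes $z$ to $u$, which switches on the right subtree. Finishing that subtree pushes $z'$ to $u'$.

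By induction, $G_v$ is a convex combination of the $\Phi_j\ge0$ below $v$, plus a remainder in

$$[-(20\ell-8)2^{\ell+1}-19,\ 3].\tag{8}$$

The next two lemmas assume that all data are regular.

**Lemma C.1.** We have $f(0)-\inf f=O(h2^h)$, $\|\nabla^2f\|=O(\eta^{-3}h^3m)$ and $\|\nabla^3f\|=O(\eta^{-3}h^4)$.

*Proof.* The first claim follows from (8).

Subtract from $G_v$ the common $\Phi_j$ when $w\le m$, and $m\|x\|^2/2$ above that height. These two reference functions differ by a function with $i$-th derivative $O(m^{3-i})$. Let $D_i(\ell)$ bound the $i$-th derivative after the subtraction, and put $\mu=\min\{w,m\}$. By (8), $D_0(\ell)=O(hw\mu^2)$. Apart from the single change of reference, the product rule gives

$$D_i(\ell)\le D_i(\ell-1)+C\sum_{j<i}w^{j-i}D_j(\ell-1)+Ch\eta^{-3}w^{1-i}.$$

Summing over $\ell$, for $i=1,2,3$ in turn, yields $D_i(\ell)=O(\eta^{-3}h^{i+1}\mu^{3-i})$. ∎

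**Lemma C.2.** If $\|\nabla f\|\le\eta/8$ at a point, then $\chi_{\rm root}=1$ there.

*Proof.* If $\|x\|>2$, all leaf bumps vanish and $\langle\nabla G_j,x\rangle\ge\|x\|^2-\|x\|$. Then $\|\nabla_xf\|>1$. So $\|x\|\le2$.

We show by induction on the height that $\|\nabla F_v-\gamma\nabla\chi_v\|\le\eta/8$ implies $\chi_v=1$, for any number $\gamma\ge0$.

For a leaf, $\nabla F_j=Hx-b_j$. Taking the inner product with $x-x_j$ and using (7) gives $\|x-x_j\|\le\eta/4$.

For an internal node, suppose first that $a=0$, so that $\nabla a=0$. The gradient in the variables of lower height is $\nabla F_{v_0}-w(1-\bar a)\pi\nabla\chi_{v_0}$. By induction $\chi_{v_0}=1$. The gradient in $y_\ell$ is then $z-\psi'(\langle u,z\rangle)u$. It is small only if $\|z-u\|\le\eta/8$, which contradicts $a=0$.

Hence $a>0$, and $\bar a=1$ nearby. The gradient in $y_\ell$ is

$$z-u+w^{-1}\big(G_{v_1}-20\ell w-G_{v_0}-w\chi_{v_1}\pi'\big)\nabla_za.$$

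The bracket is nonpositive by (8), since the $\Phi$ terms cancel when $w\le m$ and otherwise lie in $[0,2m]\subset[0,w]$. Taking the inner product with $z-u$ gives $\|z-u\|\le\eta/8$. So $a=1$, and induction gives $\chi_{v_1}=1$.

The gradient in $y'_\ell$ is now $z'-\psi'(\langle u',z'\rangle)u'-\gamma\nabla\chi_v$. The same two arguments, for $\chi_v=0$ and for $\chi_v>0$, give $\|z'-u'\|\le\eta/8$. ∎

### C.2 Proof of Theorem 4.2

*Parameters.* Let $d^*$ attain the maximum in (1). Then $d^*\ge n^{3/4}$, because $B\ge n/\tau$. Put $d=\lfloor d^*/2\rfloor$ and assume for now that $d/\tau\ge K^5$. Choose
$$k=\min\big\{K\sqrt{\kappa_{d^*}},\ (d/(\tau K^2))^{1/3}\big\}.$$
Then (5) holds and $Q\ge B/\log^{O(1)}n$.

For $h\le\log_2N$, Lemmas C.1 and C.2 give a number $\Lambda=\log^{O(1)}(nN)$ with the following properties. The gap of $f$ is at most $\Lambda2^h$, its second and third derivatives are at most $\Lambda m$ and $\Lambda$, and $\eta/8\ge1/\Lambda$.

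With $s=C\Lambda^2K^2$, the function $\Lambda s\,f(\cdot/s)$ has a $1$-Lipschitz Hessian of norm at most $\kappa_{d^*}$. Take the largest $h$ with $\Lambda^2s2^h\le N$. The function depends on $d+2h\nu\le d^*$ coordinates. Extended to $\mathbb R^n$ as a constant in the others, it satisfies Assumption 3.1. Wherever its gradient has norm at most one, $\chi_{\rm root}=1$.

All data are regular with probability at least $1-2^he^{-cr}\ge0.99$. It remains to show that $T\le2^hQ/4$ queries cannot suffice. We treat the output as one more query.

*A sequential game.* Keep a current leaf $j$, initially $1$. When a query arrives, increase $j$ for as long as $\|x-x_j\|\le\eta$. Leaves before $j$ are *passed*. A key $u$ is *released* when all leaves of its node's left subtree are passed. A key $u'$ is released when all leaves below its node are passed.

Answer the query using $f^{(j)}$, obtained from $f$ by setting to zero the bumps of all unreleased keys and unpassed leaves. By the recursion, $f^{(j)}$ depends only on the released keys, on $G_1,\dots,G_j$ and on $x_1,\dots,x_{j-1}$. It agrees with $f$ near the query unless some $z$ or $z'$ is within $1/2$ of a corresponding unreleased key.

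In this game the queries do not depend on a key until it is released. Each query comes within $1/2$ of a given unreleased key with probability at most $e^{-\nu/8}$. By a union bound, this never happens with probability at least $0.99$.

Suppose the algorithm succeeds with probability $2/3$. Then, with probability at least $0.6$, all data are regular and the game passes every leaf.

*A fast leaf.* Let $t_j$ count the queries answered with $f^{(j)}$. At most a quarter of the leaves have $t_j>Q$. At most a quarter lie in epochs that use more than $mQ$ queries. So there is a fixed $j$ such that, with probability at least $1/4$, the data are regular, $j$ is passed, $t_j\le Q$, and its epoch uses at most $mQ$ queries.

This gives a procedure as in Proposition B.3, for the matrix $H$ of that epoch.

1. The procedure samples the keys, the other epochs and the earlier $g_i$ itself. It computes the earlier $b_i,x_i$ of the epoch with $O(mkd\log d)$ measurements, and plays the game until leaf $j$ becomes current.
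2. Given $g$, it computes $b_j$ with $O(kd\log d/K)$ measurements and answers $Q$ queries with $f^{(j)}$. It outputs the $x$-part of one of the at most $Q+1$ query points of this phase, chosen uniformly.

Each answer needs one block of $H$ and at most $\tau+1$ measurements, namely $x^\top Hx$ and $(Hx)|_S$. The procedure aborts if it would exceed its budget. It succeeds with probability at least $1/(4Q+4)>d^{-3}$, contradicting Proposition B.3. Therefore
$$T>2^hQ/4\ge NB/\log^C(nN).$$

*The case $d/\tau<K^5$.* Here $B=\log^{O(1)}n$. Use the same function with $m=1$, $H=I$ and independent uniform unit vectors $x_j=b_j$. The query pending when leaf $j$ becomes current is independent of $x_j$. With probability at least $0.99$, every passed leaf therefore has $t_j\ge1$. This gives $T\ge2^h\ge NB/\log^C(nN)$. ∎
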